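# Optimal credible balls in sparse sequence models, for every error distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive credible balls for a sparse mean vector are usually shown to cover only when the signals are large. How large they must be depends on the error distribution. For every known error distribution with finite variance and every minimum signal size, including zero, we construct a data-dependent measure whose credible ball has nominal coverage in finite samples. At all sparsity levels simultaneously, its squared radius is the smallest possible, up to a constant factor and an additive term that is at most logarithmic for subgaussian errors. For log-concave errors with unbounded support, we locate the signal size needed for full adaptation to within an additive constant. We also identify the compactly supported densities that need no signal condition, and compute the optimal radius for all symmetric beta errors.

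## 1 Introduction

It has been understood since Li (1989) that a high-dimensional mean can be estimated more accurately than the data can certify. We study this gap in the model
$$Y_i=\theta_i+Z_i,\qquad i=1,\dots,n,$$
where the $Z_i$ are iid from a known distribution $P$ with mean zero and variance $v\in(0,\infty)$. For $1\le s\le n$, a vector is *$s$-sparse* if it has at most $s$ non-zero entries. For $H\ge0$, the *beta-min condition* defines the set
$$\Theta_H=T_H^n,\qquad T_H=\{0\}\cup\{t:|t|\ge H\},$$
so that $\Theta_0=\mathbb R^n$.

Martin (2021) proposed a spike-and-slab data-dependent measure for subgaussian errors with variance proxy $\sigma^2$. Theorem 5 there states that, for large $n$, an inflated ball derived from it covers the true $\theta^\star$ on $\Theta_H$, for an $H$ exceeding $2\sigma(\log n)^{1/2}$. The squared radius is of order $s\log(en/s)$ at every $s$-sparse vector, with a further logarithmic inflation if the radius is a quantile of the measure.

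The closest other results restrict the truth by an excessive bias condition. They are due to van der Pas, Szabó and van der Vaart (2017) and Castillo and Szabó (2020) for normal errors, and to Belitser and Nurushev (2020) for errors with exponential square moments. The last authors also obtain coverage on all of $\mathbb R^n$ by adding $n^{1/2}$ to the squared radius. That term is necessary for normal errors (Li, 1989), because of a testing obstruction studied further by Nickl and van de Geer (2013) and Carpentier and Verzelen (2019). These results do not determine what is possible for a given non-normal $P$.

We answer that question for every $P$ and $H$. The measure constructed here has the following properties.

- Its uninflated credible ball covers on $\Theta_H$ for every $n$.
- Its radius matches a lower bound that holds even for balls that know the sparsity. The constants do not depend on $P$, $n$ or $H$.
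- In the setting of Martin's theorem, its squared radius on $\Theta_H$ falls from $s\log(en/s)$ to $s+\log n$, and the former bound is retained elsewhere.
- For many bounded and many heavy-tailed errors, it adapts fully with no condition on $\theta^\star$.

Section 2 constructs the measure, and Section 3 states its properties. Section 4 works out the optimal radius for beta errors, where five regimes appear. Section 5 discusses limitations. Proofs are in Appendix A.

## 2 A calibrated data-dependent measure

### 2.1 An example

Let $P$ be uniform on $[-1,1]$, let $N=\#\{i:|Y_i|>1\}$, and put $\tilde\theta_i=\operatorname{sign}(Y_i)(|Y_i|-1)_+$. Then
$$|\tilde\theta_i-\theta_i^\star|\le|\theta_i^\star|\wedge2=2\,\mathsf P(|Y_i|>1),$$
so $\|\tilde\theta-\theta^\star\|^2\le4\mathsf EN$. By Chebyshev's inequality, $\mathsf EN\le2N+4/\zeta$ with probability at least $1-\zeta$. The ball about $\tilde\theta$ with squared radius $8N+16/\zeta$ therefore has coverage $1-\zeta$ on all of $\mathbb R^n$, and $N\le s$ at every $s$-sparse vector.

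No term $n^{1/2}$ appears, because signals cannot hide in uniform noise. The next definitions measure how much can hide in general.

### 2.2 Two moduli

Let $q(u)=\inf\{x\ge0:\mathsf P(|Z|>x)\le u\}$, and put
$$q_n=q(1/n),\qquad b(s)=n\int_0^{s/n}q(u)^2\,du,\qquad \ell_s=b(s)/s .$$
Then $\ell_s\ge\max\{v,q(s/n)^2\}$. The function $b$ is the rate that thresholding guarantees at sparsity $s$.

For normal errors, $b(s)$ has the order $s\log(en/s)$ of the minimax rate (Donoho et al., 1992). For subgaussian errors $q(u)^2\le2\sigma^2\log(2/u)$, so $b(s)\le2\sigma^2s\log(2en/s)$. For bounded errors $b(s)\asymp s$.

For a probability measure $\mu$, let $\mathsf E_\mu$ refer to $Y=t+Z$ with $t\sim\mu$ independent of $Z$, so that $Y\sim P*\mu$. Let
$$m(\mu)=n\,\mathsf E_\mu\operatorname{Var}(Z\mid Y).$$
This is $n$ times the Bayes risk for estimating $t=Y-Z$. With $d^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$, write
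$$\mu\approx\nu\quad\text{if}\quad n\,d^2(P*\mu,P*\nu)\le1 .$$
Let $\mathcal P_H$ be the probability measures on $T_H$, and let $\mathcal N_s$ be the probability measures with mass at least $1-s/n$ at zero. Define
$$\Omega_n(s,H)=b(1)+\sup\{m(\mu):\ \mu\in\mathcal P_H,\ \nu\in\mathcal N_s\cap\mathcal P_H,\ \mu\approx\nu\},$$
$$\omega_n(s,H)=\sup\Big\{n\int(t^2\wedge\ell_s)\,\mu(dt):\ \mu\in\mathcal P_H,\ \nu\in\mathcal N_s,\ \mu\approx\nu\Big\}.$$
Both involve only distributions on the line. The first will govern the radius at sparse vectors in $\Theta_H$, and the second the radius at all sparse vectors.

Hellinger moduli go back to Donoho and Liu (1991). Cai and Low (2004) used between-class moduli for adaptive confidence intervals. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) developed the associated convex duality for estimating functionals.

### 2.3 The proposal

The construction combines minimax Bayes estimators (Donoho and Johnstone, 1994), tests between convex sets (Le Cam, 1973; Birgé, 1984) and the comparisons of Lepski (1990). The comparisons force the relevant testing errors to decay geometrically, so adaptation costs no logarithmic factor.

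Fix $H\ge0$ and $\zeta,\eta\in(0,1)$. Put $\delta=(\zeta\wedge\eta)/20$ and $K=46+48\log(2/\delta^2)$. Write $[x]_a$ for $x$ clipped to $[-a,a]$, and let $\bar Z=[Z]_{\sqrt{b(1)}}$. Scalar functions act on vectors coordinatewise.

We build two preliminary balls by the same recipe:

- the first uses $\mathcal C_s=\mathcal N_s\cap\mathcal P_H$ and $w(s)=\Omega_n(s,H)$;
- the second uses $\mathcal C_s=\mathcal N_s$ and $w(s)=10\,\omega_n(s,H)$.

In each case let $\mathcal M_s=\{\mu\in\mathcal P_H:\mu\approx\nu\text{ for some }\nu\in\mathcal C_s\}$. Put $u_j=2^jb(1)/\delta$, keep only the integers $j\ge0$ with $u_j\ge\min_sw(s)$, and let $s_j=\max\{s:w(s)\le u_j\}$.

*Estimators.* Lemma 2 gives a continuous $\xi_j$, with $\xi_j^2\le b(1)$, such that
$$\rho_j(\mu):=n\,\mathsf E_\mu\{\xi_j(Y)-\bar Z\}^2\le u_j\qquad\text{for }\mu\in\mathcal M_{s_j}\cup\mathcal C_{s_j}.\tag{1}$$

*Tests.* Let $\mathcal A_j=\{\mu\in\mathcal P_H:\rho_j(\mu)\ge2u_j\}$. Lemma 3 gives $g_j>0$ such that
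$$\int g_j\,d(P*\nu)\le1\quad(\nu\in\mathcal C_{s_j}),\qquad \int g_j^{-1}\,d(P*\mu)\le1-\frac{\rho_j(\mu)}{8nu_j}\quad(\mu\in\mathcal A_j).\tag{2}$$
If $\mathcal A_j$ is empty, take $g_j\equiv1$.

*Selection.* Let $\hat\jmath$ be the smallest $j$ such that
$$\prod_{i=1}^ng_j(Y_i)\le\delta^{-1}\qquad\text{and}\qquad\|\xi_k(Y)-\xi_j(Y)\|^2\le10u_k\ \text{ for all }k>j.\tag{3}$$
All large $j$ qualify, since the $\xi_j$ are uniformly bounded. The preliminary ball has center $Y-\xi_{\hat\jmath}(Y)$ and squared radius $(3K+4)u_{\hat\jmath}$.

Use the first ball if it meets the second and has smaller radius. Otherwise use the second. Call the chosen center $c$ and radius $r$.

Let $Y_S$ be $Y$ with the entries outside $S$ set to zero. Let $\hat S$ minimize $\|c-Y_S\|$ over non-empty $S$, breaking ties in a fixed order. Put
$$\hat\theta=Y_{\hat S},\qquad\hat r=r+\|c-\hat\theta\|,\qquad\tau^2=\hat r^2/\chi^2_{|\hat S|,1-\zeta},$$
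where the denominator is a chi-square quantile. The proposed measure is
$$\Delta^n=\bigotimes_{i=1}^n\{\phi_i\,\mathsf N(Y_i,\tau^2)+(1-\phi_i)\,\delta_0\},\qquad\phi_i=1\{i\in\hat S\}.$$
It has the product form used by Martin (2021), with different weights and a data-driven variance. That variance is chosen so that
$$\hat B=\{\theta:\|\theta-\hat\theta\|\le\hat r\}$$
is exactly the $(1-\zeta)$-credible ball about the mean of $\Delta^n$.

## 3 Finite-sample properties

### 3.1 Coverage and optimal size

**Theorem 1.** *There is $L=L(\zeta,\eta)$ such that the following hold for every $P$, $n$ and $H$.*

1. *For every $\theta^\star\in\Theta_H$, $\ \mathsf P_{\theta^\star}(\theta^\star\notin\hat B)\le\zeta$.*
2. *For every $s$ and every $s$-sparse $\theta^\star\in\Theta_H$,*
$$\mathsf P_{\theta^\star}\{\hat r^2+\|\hat\theta-\theta^\star\|^2>L\,\Omega_n(s,H)\}\le\eta .$$
3. *For every $s$ and every $s$-sparse $\theta^\star\in\mathbb R^n$,*
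$$\mathsf P_{\theta^\star}\{\hat r^2+\|\hat\theta-\theta^\star\|^2>L\,\omega_n(s,H)\}\le\eta .$$

The next result shows that both moduli are the right ones. The competing ball may depend on $s$.

**Theorem 2.** *Let $2\zeta+\eta<1$. There is $C=C(\zeta,\eta)$ such that the following hold for every $P,n,H,s$ and every data-dependent ball with coverage at least $1-\zeta$ on $\Theta_H$.*

1. *If its squared radius is at most $R$, with probability at least $1-\eta$, at each $s$-sparse vector in $\Theta_H$, then $\Omega_n(s,H)\le C\{R+b(1)\}$.*
2. *If the same holds at each $s$-sparse vector in $\mathbb R^n$, then $\omega_n(s,H)\le C\{R+b(s)\}$.*

Thus the squared radius of $\hat B$ is optimal on $\Theta_H$, at all sparsity levels at once, up to a constant factor and the additive term $b(1)$. That term is $O(\log n)$ for subgaussian errors and $O(1)$ for bounded errors.

Fix $2\zeta+\eta<1$ from now on. Say that a sequence $(H_n)$ *permits full adaptation* if some balls have coverage $1-\zeta$ on $\Theta_{H_n}$ and, with probability at least $1-\eta$, squared radius $O(b(s))$ at every $s$-sparse vector, uniformly in $n$ and $s$. By Theorems 1 and 2, this holds if and only if
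$$\sup_{n,s}\ \omega_n(s,H_n)/b(s)<\infty.\tag{4}$$
For subgaussian errors the same equivalence holds with $s\log(en/s)$ in place of $b(s)$. It is then a necessary and sufficient condition for the coverage and size guarantees in Martin's theorem.

### 3.2 How large must the signals be?

**Theorem 3.**

1. *For every $P$, if $H\ge q_n+2v^{1/2}$, then*
$$\omega_n(s,H)\le8b(s),\qquad\Omega_n(s,H)\le2b(1)+16\,vs\Big(\frac{H}{H-q_n}\Big)^2.$$
2. *If $P$ has a log-concave density with unbounded support, then $(H_n)$ permits full adaptation if and only if $\sup_n(q_n-H_n)<\infty$.*

For subgaussian errors, $q_n\le\sigma(2\log2n)^{1/2}$. Coverage with squared radius $O(s\log(en/s))$ therefore needs only $H\ge\sigma(2\log2n)^{1/2}+2\sigma$.

Under Martin's condition, $H/(H-q_n)\le4$ for large $n$, so the squared radius on $\Theta_H$ is $O(s+\log n)$. For point estimation with normal errors, the disappearance of the logarithmic factor under strong signals was studied by Ndaoud (2019).

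For normal errors, part 2 gives the threshold $\sigma(2\log n)^{1/2}-O(1)$. Its leading term is familiar from sparse detection (Donoho and Jin, 2004) and from the excessive bias conditions cited above.

### 3.3 Dropping the beta-min condition

**Theorem 4.**

1. *For every $P$, with an absolute constant $C$,*
$$\omega_n(s,0)\le C\big[b(s)+\{n\,\mathsf E(Z^4\wedge\ell_s^2)\}^{1/2}\big].$$
*In particular, $H_n\equiv0$ permits full adaptation if $\mathsf P(|Z|>x)\asymp x^{-\alpha}$ as $x\to\infty$, with $2<\alpha<4$.*

2. *If $P$ has bounded support and a density $f$, then $H_n\equiv0$ permits full adaptation if and only if*
$$\inf_{t\ne0}\frac{\mathsf P\{f(t+Z)=0\}}{t^2\wedge1}>0 .$$

With four moments, part 1 recovers the classical additive term $n^{1/2}$. For the polynomial tails in part 1, $b(s)\asymp s(n/s)^{2/\alpha}$. Comminges et al. (2021) showed this to be the minimax estimation rate over that tail class.

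Theorems 3 and 4 together settle the log-concave case. The beta-min condition can be dropped exactly when the support is a bounded interval and, for small $t$, a mass of order at least $t^2$ lies within $t$ of each endpoint. Uniform, triangular and truncated normal errors qualify. A sum of three uniforms does not.

## 4 Illustration

Consider the symmetric beta densities
$$f(z)\propto(1-z^2)^{\kappa-1}1\{|z|<1\},\qquad\kappa>0.$$
Let $R_n(s)$ be the infimum of the values $R$ attainable in Theorem 2 with $H=0$. It is the optimal squared radius at sparsity $s$ under coverage on all of $\mathbb R^n$.

**Theorem 5.** *For $n\ge2$ and $1\le s\le n$, with constants depending only on $\kappa,\zeta,\eta$,*
$$R_n(s)+1\asymp\Omega_n(s,0)\asymp\omega_n(s,0)\asymp
\begin{cases}
s,&\kappa\le2,\\
s+n^{1-2/\kappa},&2<\kappa\le3,\\
s+n^{1-2/\kappa}+n^{1/2}(s/n)^{\frac{4-\kappa}{2\kappa-2}},&3<\kappa<4,\\
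s+(n/\log n)^{1/2},&\kappa=4,\\
s+n^{1/2},&\kappa>4.
\end{cases}$$

The normal-theory term $n^{1/2}$ is thus correct only for $\kappa>4$.

For $3<\kappa<4$, the optimal squared radius is not the estimation rate plus a term free of $s$, as it is for normal errors. At $\kappa=7/2$, for example, its order is $n^{3/7}$ up to $s=n^{2/7}$, then $n^{2/5}s^{1/10}$ up to $s=n^{4/9}$, and then $s$. In the middle range, the $s$ signals scatter observations near the edges of the support, and these mask a much larger number of tiny signals.

## 5 Conclusion

The size of an honest adaptive ball is determined by a variational problem for one-dimensional mixtures of the error distribution. A single spike-and-slab measure attains this size at every sparsity level. Whether honesty conflicts with adaptation depends on the errors, even within the subgaussian class.

There are limitations. The constants are conservative, and the additive term $b(1)$ is not claimed to be optimal. The functions $\xi_j$ and $g_j$ come from convex problems and in general have no closed form, so the computational simplicity of Martin's measure is lost. The construction also uses $H$ and the full distribution $P$, whereas the excessive bias results of Belitser and Nurushev (2020) allow unknown and dependent errors. The corresponding optimal radius for a partly known $P$ is not addressed here.

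## A Proofs

### A.1 Preliminary results

We use the following standard facts.

- The function $d^2$ is jointly convex, is at most 2, and does not increase under Markov kernels. The total variation distance between $F^n$ and $G^n$ is at most $n^{1/2}d(F,G)$. For densities,
$$(\sqrt f-\sqrt g)^2\le\min\{|f-g|,\ (f-g)^2/g\}.\tag{5}$$
- Since $f\le2g+2(\sqrt f-\sqrt g)^2$, every bounded $D\ge0$ satisfies
$$\int D\,dF\le2\int D\,dG+2\|D\|_\infty d^2(F,G).\tag{6}$$
- On a compact metric space,
$$1-\tfrac12d^2(F,G)=\inf_g\tfrac12\Big(\int g\,dG+\int g^{-1}dF\Big),\tag{7}$$
where $g$ ranges over positive continuous functions. One inequality is the arithmetic–geometric mean inequality. For the other, truncate $(dF/dG)^{1/2}$ above and below and approximate it in $L^1(F+G)$. In particular, $d^2$ is weakly lower semicontinuous.
- The minimax theorem (Fan, 1953): if $\Phi(x,g)$ is continuous and affine in $x$ on a compact convex set, and convex in $g$ on a convex set, then $\inf_g\max_x\Phi=\max_x\inf_g\Phi$.
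- Since $|Z|$ has the law of $q(U)$ for uniform $U$,
$$n\,\mathsf EZ^21\{|Z|>x\}\le b(s)\qquad\text{for }x\ge q(s/n).\tag{8}$$

To gain compactness, we allow mixing measures to charge $\pm\infty$. We set $\pm\infty+Z=\pm\infty$ and add both points to $T_H$.

**Lemma 1.** *This changes neither modulus. Moreover, $\omega_n(s,H)\ge b(s)\ge sv$ and $\Omega_n(s,H)\ge sv$.*

*Proof.* In both $\mu$ and $\nu$, replace the atoms at $\pm\infty$ by uniform distributions on $\pm[M,2M]$. This applies a common Markov kernel to $P*\mu$ and $P*\nu$, so $\mu\approx\nu$ is preserved. For large $M$, the other constraints and the integral of $t^2\wedge\ell_s$ are also preserved.

We have $m(\mu)=\mu(\mathbb R)\,m\{\mu(\cdot\mid\mathbb R)\}+nv\,\mu(\{\pm\infty\})$. The function $m$ is concave, being an infimum of affine functions. So it suffices to show that $m\to nv$ for the uniform distributions as $M\to\infty$.

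Under those distributions, $(Z,Y)$ is within total variation $\mathsf E|Z|/M$ of the independent pair $(Z,t)$. Hence $\mathsf E\{\varphi(Z)\mid Y\}\to\mathsf E\varphi(Z)$ in mean square for bounded $\varphi$. By approximation in $L^2(P)$, the same holds for $\varphi(z)=z$, as required.

For the last assertions, take $\mu=\nu=(1-s/n)\delta_0+(s/n)\delta_\infty$. ∎

On $[-\infty,\infty]$, the map $\mu\mapsto P*\mu$ is affine and weakly continuous. The sets $\mathcal P_H$, $\mathcal C_s$ and $\mathcal M_s$ are convex and weakly compact, and they contain $\delta_0$. The next two lemmas are proved for these enlarged sets, with continuity understood on $[-\infty,\infty]$.

**Lemma 2.** *Functions $\xi_j$ satisfying (1) exist. Also $\Omega_n(s,H)\le11\,\omega_n(s,H)$.*

*Proof.* Clipping is a contraction. It therefore suffices to find, for each $s$, a continuous $\xi$ with $n\mathsf E_\mu\{\xi(Y)-Z\}^2\le w(s)$ on $\mathcal M_s\cup\mathcal C_s$.

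For the first ball, $\mathcal C_s\subseteq\mathcal M_s$. The risk is continuous and affine in $\mu$, and convex in $\xi$. Its infimum over continuous $\xi$ is $m(\mu)$, by density in $L^2(P*\mu)$. Since $\sup_{\mathcal M_s}m<w(s)$, the minimax theorem supplies $\xi$.

For the second ball, take $\xi(y)=[y]_a$ with $a=\ell_s^{1/2}$. Then
$$|\xi(t+Z)-Z|\le(|t|\wedge2a)+(|Z|-a)_+.$$
By (8), the risk is at most $8n\int(t^2\wedge\ell_s)\,d\mu+2b(s)$. This is at most $10\,\omega_n(s,H)$ on $\mathcal M_s\cup\mathcal C_s$. It also bounds $m(\mu)$, which proves the last claim. ∎

**Lemma 3.** *Functions $g_j$ satisfying (2) exist.*

*Proof.* Suppose $\mathcal A_j$ is non-empty. It is convex and compact, and by (1) it is disjoint from $\mathcal M_{s_j}$. Hence $d^2(P*\mu,P*\nu)>1/n$ on $\mathcal A_j\times\mathcal C_{s_j}$. By (7) and the minimax theorem, some continuous $g>0$ satisfies
$$\sup_{\nu\in\mathcal C_{s_j}}\int g\,d(P*\nu)+\sup_{\mu\in\mathcal A_j}\int g^{-1}d(P*\mu)\le2\Big(1-\frac1{4n}\Big).$$
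The product of the two suprema is at most $1-1/(4n)$. Rescale $g$ so that the first equals 1. The second is then at most $1-1/(4n)$. Since $\delta_0\in\mathcal C_{s_j}$, Jensen's inequality gives $\int g^{-1}dP\ge1$.

For $\mu\in\mathcal A_j$, put $x=\rho_j(\mu)/(2u_j)\ge1$. As $\rho_j$ is affine and non-negative, $x^{-1}\mu+(1-x^{-1})\delta_0\in\mathcal A_j$. Therefore
$$x^{-1}\int g^{-1}d(P*\mu)+1-x^{-1}\le1-\frac1{4n},$$
which rearranges to (2). ∎

**Lemma 4.** *Let $\mu\approx\nu$ be probability measures on $\mathbb R$, with $\nu\in\mathcal N_s$. If $P(A)\le1/n$, then*
$$n\int\mathsf P(t+Z\in A)\,\mu(dt)\le6s.\tag{9}$$
*If $\psi$ is bounded and $M(t)=\mathsf E\psi(t+Z)-\mathsf E\psi(Z)$, then*
$$n\int M\,d\mu\le s\|M\|_\infty+\|\psi\|_\infty+2\Big\{n\mathsf E\psi(Z)^2+s\sup_t\mathsf E\psi(t+Z)^2\Big\}^{1/2}.\tag{10}$$

*Proof.* Put $F=P*\mu$ and $G=P*\nu$. Then $nG(A)\le1+s$, so (9) follows from (6).

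The identity $f-g=(\sqrt f-\sqrt g)^2+2\sqrt g(\sqrt f-\sqrt g)$ and the Cauchy–Schwarz inequality give
$$n\int\psi\,d(F-G)\le\|\psi\|_\infty+2\Big(n\int\psi^2dG\Big)^{1/2}.$$
Now use $\int M\,d\mu=\int M\,d\nu+\int\psi\,d(F-G)$, together with $M(0)=0$ and $\nu\in\mathcal N_s$. ∎

### A.2 Proof of Theorem 1

Consider either preliminary ball. Let $\mu^\star=n^{-1}\sum_i\delta_{\theta_i^\star}$, and write $\rho_j=\rho_j(\mu^\star)$ and $X_j=\|\xi_j(Y)-\bar Z\|^2$.

The variable $X_j$ is a sum of independent terms in $[0,4b(1)]$ and has mean $\rho_j$. Chebyshev's inequality gives
$$\mathsf P\{|X_j-\rho_j|>\rho_j/2+u_j\}\le\frac{4b(1)\rho_j}{(\rho_j/2+u_j)^2}\le\frac{2b(1)}{u_j}=2^{1-j}\delta .$$
Also $\mathsf E\|Z-\bar Z\|^2\le b(1)$ by (8). So, for every $\theta^\star\in\mathbb R^n$, the event
$$\mathcal E=\big\{\rho_j/2-u_j\le X_j\le3\rho_j/2+u_j\text{ for all }j\big\}\cap\big\{\|Z-\bar Z\|^2\le b(1)/\delta\big\}$$
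has probability at least $1-5\delta$. On $\mathcal E$, the center satisfies
$$\|Y-\xi_{\hat\jmath}(Y)-\theta^\star\|^2\le2X_{\hat\jmath}+2u_{\hat\jmath}.\tag{11}$$
Finally, independence and the arithmetic–geometric mean inequality give, for any $g>0$,
$$\mathsf E_{\theta^\star}\prod_ig(Y_i)\le\Big\{\int g\,d(P*\mu^\star)\Big\}^n.\tag{12}$$

*Coverage.* Let $\theta^\star\in\Theta_H$, and call $j$ *bad* if $\rho_j>Ku_j$. If $\mathcal E$ holds and $\hat\jmath$ is not bad, then (11) shows that the ball covers.

There are finitely many bad indices. If there are any, let $k$ be the largest; it is non-random. If $\mathcal E$ holds and $\hat\jmath=j\le k$, the second condition in (3) gives
$$(K/2-1)u_k\le X_k\le2X_j+20u_k\le3\rho_j+22u_k .$$
With $\lambda=\log(2/\delta^2)$, so that $K=46+48\lambda$, this implies
$$\rho_j\ge8\lambda u_k=8\lambda\,2^{k-j}u_j.\tag{13}$$

Condition (13) is non-random, and it implies $\mu^\star\in\mathcal A_j$. For each $j\le k$ satisfying it, apply Markov's inequality with (2), and (12) for $g_j^{-1}$. This gives
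$$\mathsf P\Big\{\prod_ig_j(Y_i)\le\delta^{-1}\Big\}\le\delta^{-1}\exp(-\lambda2^{k-j}).$$
These bounds sum to at most $2\delta^{-1}e^{-\lambda}=\delta$. So the preliminary ball fails to cover with probability at most $6\delta$.

*Size.* Suppose $\mu^\star\in\mathcal C_s$, and let $j$ be the first index with $u_j\ge w(s)$. Since $w(s)\ge b(1)$, we have $u_j\le2w(s)/\delta$.

For $k\ge j$ we have $s_k\ge s$. Thus $\rho_k\le u_k$ by (1), and $X_k\le5u_k/2$ on $\mathcal E$. The second condition in (3) then holds at $j$, because its left side is at most $2X_k+2X_j$. By (2) and (12), the first condition fails at $j$ with probability at most $\delta$.

Hence, with probability at least $1-6\delta$, the event $\mathcal E$ holds and $\hat\jmath\le j$. In that case $X_{\hat\jmath}\le2X_j+20u_j\le25u_j$. By (11), the squared radius and the squared error of the center are both at most $C_\delta w(s)$, where $C_\delta$ depends only on $\delta$.

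*Combining the balls.* The ball $\hat B$ contains the chosen preliminary ball. On $\Theta_H$, both preliminary balls cover with probability at least $1-12\delta$. This proves part 1.

When both cover, they intersect, and the smaller is chosen. So in the setting of part 2, $r^2+\|c-\theta^\star\|^2\le2C_\delta\Omega_n(s,H)$ with probability at least $1-18\delta$.

Let the second ball have center $c_2$ and radius $r_2$. We always have $r\le r_2$ and $\|c-c_2\|\le2r_2$. So in the setting of part 3, $r^2+\|c-\theta^\star\|^2\le C'_\delta\,\omega_n(s,H)$ with probability at least $1-6\delta$.

Lastly, fix a set $S$ of size $s$ containing the support of $\theta^\star$. Then
$$\|c-\hat\theta\|\le\|c-Y_S\|\le\|c-\theta^\star\|+\|Z_S\|,$$
and $\|Z_S\|^2\le sv/\delta$ with probability at least $1-\delta$. Parts 2 and 3 now follow from Lemma 1. ∎

### A.3 Proof of Theorem 2

Put $\gamma=1-2\zeta-\eta$ and $\epsilon=\gamma^2/16$. Take measures $\mu_0,\nu_0$ on $\mathbb R$ that are feasible for the modulus in question, and set
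$$\mu=\epsilon\mu_0+(1-\epsilon)\delta_0,\qquad\nu=\epsilon\nu_0+(1-\epsilon)\delta_0 .$$
By convexity, $nd^2(P*\mu,P*\nu)\le\epsilon$. By Markov's inequality, a draw from $\nu^n$ is $s$-sparse with probability at least $1-\epsilon$. In part 1 it also lies in $\Theta_H$. Hence, under $(P*\mu)^n$, the squared radius exceeds $R$ with probability at most $\eta+\epsilon+\epsilon^{1/2}\le\eta+\gamma/2$.

Draw $\theta\sim\mu^n$, generate $Y$, and let $\theta'$ be a conditionally independent copy of $\theta$ given $Y$. The triples $(\theta_i,\theta_i',Y_i)$ are iid. Each of $\theta,\theta'$ lies in the ball with probability at least $1-\zeta$, so
$$\mathsf P\{\|\theta-\theta'\|^2\le4R\}\ge\gamma/2 .$$

Let $W$ be $\varphi(t)$ or $\varphi(Y-t)$, where $\varphi$ is 1-Lipschitz and takes values in an interval of length $\Lambda$. Define $W_i,W_i'$ correspondingly from $\theta_i,\theta_i'$, and put $X=\sum_i(W_i-W_i')^2$. Then
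$$X\le\|\theta-\theta'\|^2,\qquad\mathsf EX=2n\mathsf E_\mu\operatorname{Var}(W\mid Y),\qquad\operatorname{Var}X\le\Lambda^2\mathsf EX.$$
If $\mathsf EX>8R$, Chebyshev's inequality gives $\gamma/2\le4\Lambda^2/\mathsf EX$. In either case,
$$n\,\mathsf E_\mu\operatorname{Var}(W\mid Y)\le4R+4\Lambda^2/\gamma.\tag{14}$$

*Part 1.* Take $W=\bar Z$, so that $\Lambda^2=4b(1)$. By concavity of $m$, (8) and (14),
$$\epsilon\,m(\mu_0)\le m(\mu)\le2n\mathsf E_\mu\operatorname{Var}(\bar Z\mid Y)+2b(1)\le8R+34\,b(1)/\gamma .$$
Take the supremum over $\mu_0$.

*Part 2.* We must show that signals which are hard to detect are also hard to estimate. We use an exchangeability argument of the kind found in proofs of the Choquet–Deny theorem.

Take $\varphi(t)=|t|\wedge\ell_s^{1/2}$. Let $\hat\varphi(y)\in[0,\ell_s^{1/2}]$ be a Borel version of $\mathsf E_\mu\{\varphi(t)\mid Y=y\}$, and define
$$D(z)=\int\{\hat\varphi(z+t)-\varphi(t)\}^2\mu(dt)\in[0,\ell_s].$$
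By (14), $n\int D\,dP\le4R+4\ell_s/\gamma$. Since $d^2(P*\nu,P)\le2\epsilon s/n$, the triangle inequality gives $nd^2(P*\mu,P)\le6\epsilon s$.

Let $t,\tilde t\sim\mu$ and $Z$ be independent. The single variable $\hat\varphi(Z+t+\tilde t)$ estimates both $\varphi(t)$ and $\varphi(\tilde t)$ with mean squared error $\int D\,d(P*\mu)$. Therefore, by (6),
$$2n\operatorname{Var}\varphi(t)=n\mathsf E\{\varphi(t)-\varphi(\tilde t)\}^2\le4n\int D\,d(P*\mu)\le32R+32\ell_s/\gamma+48\epsilon\,b(s).$$
Since $\mathsf P(t\ne0)\le\epsilon\le1/2$, the Cauchy–Schwarz inequality gives
$$2\operatorname{Var}\varphi(t)\ge\mathsf E\varphi(t)^2=\epsilon\int(t^2\wedge\ell_s)\,d\mu_0 .$$
Take the supremum over $\mu_0$ and use $\ell_s\le b(s)$. ∎

### A.4 Proofs of Theorems 3 and 4

*Proof of Theorem 3, part 1.* Let $A=\{y:|y|>q_n\}$. For $|t|\ge H$, Chebyshev's inequality gives $\mathsf P(t+Z\in A)\ge3/4$. By (9), every feasible $\mu$ has $n\mu(t\ne0)\le8s$. This bounds $\omega_n$.

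By (8), the estimator $Y1\{|Y|>q_n\}$ has risk at most $b(1)/n$ at $t=0$. At $|t|\ge H$, its risk is at most
$$v+t^2\,\mathsf P(|Z|\ge|t|-q_n)\le2v\{H/(H-q_n)\}^2.$$
Integrating over $\mu$ bounds $m(\mu)$, and hence $\Omega_n$. ∎

*Proof of Theorem 3, part 2.* Here $q_n\to\infty$. Finitely many $n$ do not affect (4), because $\omega_n\le nb(s)$.

Suppose $q_n-H_n\le D$ for all $n$. Let $A$ be the complement of $[-q_n,q_n]\cap\operatorname{supp}P$, and consider $t\ge H_n$. If the support is unbounded above, then $\mathsf P(t+Z\in A)\ge\mathsf P(Z>D)>0$. Otherwise this probability tends to 1, uniformly in $t\ge H_n$. Negative $t$ are handled in the same way. By (9), $n\mu(t\neq0)\lesssim s$, which gives (4).

Conversely, suppose $D_n=\min(q_n-H_n,q_n/2)\to\infty$ along a subsequence. Write $\bar F(x)=\mathsf P(Z>x)$. After reflecting and passing to a further subsequence, assume $\bar F(q_n)\ge1/(2n)$.

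A log-concave density $f$ is bounded, and both $Z$ and $-Z$ have non-decreasing hazard rates. Zero is interior to the support, so both rates are at least some $c>0$ from zero onward. Thus
$$f(y)\ge c\bar F(y)\ge\frac{c}{2n}e^{cD_n/2}\qquad\text{for }0\le y\le q_n-D_n/2.\tag{15}$$
The same hazard bound gives $q(u/n)\le q_n+c^{-1}\log(1/u)$ for $0<u<1$, so $b(1)\sim q_n^2$.

Fix $M>0$. Put $t=q_n-D_n\ge\max(H_n,q_n/2)$ and $\mu=(1-M/n)\delta_0+(M/n)\delta_t$. Write $f_t=f(\cdot-t)$ and $I=[t-D_n/2,t+D_n/2]$; note that (15) holds on $I$. Apply (5) separately on $\{f_t\le f\}$, on $\{f_t>f\}\cap I$ and on the remainder:
$$nd^2(P*\mu,P)\le\frac{M^2}n+\frac{2M^2\|f\|_\infty}{c}e^{-cD_n/2}+M\,\mathsf P(|Z|>D_n/2)\to0 .$$
So eventually $\mu\approx\delta_0$, and $\omega_n(1,H_n)\ge Mq_n^2/4$. As $M$ is arbitrary, (4) fails. ∎

*Proof of Theorem 4, part 1.* Put $a=4\ell_s^{1/2}$, $\psi(y)=y^2\wedge4a^2$ and $\iota=\mathsf E|Z|1\{|Z|>a\}$. By (8), $\iota^2\le b(s)/n$.

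Let $|t|\le a$. The difference $\psi(t+Z)-\psi(Z)$ equals $t^2+2tZ$ when $|Z|\le a$, and it is always at least $-4a|t|$. Using $\mathsf EZ=0$ and $\mathsf P(|Z|\le a)\ge3/4$, we get
$$M(t)\ge\tfrac34t^2-6|t|\iota\ge\tfrac12t^2-36\,b(s)/n .$$
For $|t|>a$, we have $M(t)\ge(a^2/4)\mathsf P(|Z|\le a/2)-v\ge2\ell_s$.

Hence $M(t)\ge\frac12(t^2\wedge\ell_s)-36b(s)/n$ for all $t$. Since $0\le\psi(y)\le64(y^2\wedge\ell_s)$, the stated bound follows from (10).

For the polynomial tails, $\ell_s\asymp(n/s)^{2/\alpha}$. Then $n\mathsf E(Z^4\wedge\ell_s^2)\lesssim n\ell_s^{2-\alpha/2}\asymp s\ell_s^2\le b(s)^2$, so (4) holds. ∎

*Proof of Theorem 4, part 2.* Put $\pi(t)=\mathsf P\{f(t+Z)=0\}$. Here $\ell_s\asymp1$, so sufficiency follows from (9) with $A=\{f=0\}$.

For necessity, fix $t\ne0$ and $M>0$ with $M\pi(t)<1$. Let $\mu=(1-M/n)\delta_0+(M/n)\delta_t$. By (5) and dominated convergence,
$$nd^2(P*\mu,P)\le M\pi(t)+\int_{f>0}\min\Big\{M|f_t-f|,\frac{M^2(f_t-f)^2}{nf}\Big\}\to M\pi(t)<1.$$
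Thus $\omega_n(1,0)\ge M(t^2\wedge v)$ for large $n$. Under (4), $\omega_n(1,0)\le C$ for all $n$. Letting $M\uparrow1/\pi(t)$ gives $\pi(t)\ge(t^2\wedge v)/C$. ∎

### A.5 Proof of Theorem 5

Here $v\le\ell_s\le1$. Theorems 1 and 2 give $R_n(s)+1\asymp\Omega_n$ and $\omega_n\lesssim R_n(s)+s$. With Lemmas 1 and 2, this yields $\Omega_n\asymp\omega_n\gtrsim s$.

It remains to evaluate $\omega_n=\omega_n(s,0)$. Theorem 4 handles $\kappa\le2$, and it gives the upper bound for $\kappa>4$.

**Upper bound for $2<\kappa\le4$.** We construct a function $\psi$, concentrated near $\pm1$, whose mean grows quadratically under small shifts.

Let $p$ be the density of $1-Z$. It is continuously differentiable on $\mathbb R$ and supported on $[0,2]$. On $[0,1]$ we have $p'(x)=x^{\kappa-2}\beta(x)$, with $\beta$ smooth and $\beta(0)>0$.

Let $a(x)=x^{3-\kappa}1\{x>0\}$ if $\kappa<4$, and let $a=\delta_0$ if $\kappa=4$. The function $J=a*p'$ vanishes for $t\le0$. On $[0,1]$ it equals $t^2\tilde\beta(t)$, where $\tilde\beta=\beta$ if $\kappa=4$, and otherwise
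$$\tilde\beta(t)=\int_0^1(1-u)^{3-\kappa}u^{\kappa-2}\beta(tu)\,du .$$
In both cases $\tilde\beta$ is smooth and $\tilde\beta(0)>0$.

The function $J$ is bounded. This is clear for $\kappa=4$. For $\kappa<4$, it follows from local integrability of $a$ when $t\le3$, and from $J(t)=\int a'(t-x)p(x)\,dx$ when $t>3$.

Therefore $\tilde J(t)=J(t)+J(-t)$ is even and bounded. For some $t_0\in(0,1/4]$, it is $C^2$ on $[-2t_0,2t_0]$ with $\tilde J''\ge\tilde\beta(0)$ there.

For a smooth even probability density $k$ supported in $[-t_0,t_0]$, put
$$\Psi=a*k',\qquad\psi(y)=\Psi(y-1)+\Psi(-y-1).$$
Then $\mathsf E\Psi(t+Z-1)=(\Psi*p)(t)=(k*J)(t)$. By symmetry, $\mathsf E\psi(t+Z)=(k*\tilde J)(t)$. Consequently, with constants independent of $k$,
$$\|M\|_\infty\lesssim1,\qquad M(t)\ge\tilde\beta(0)t^2/2\quad\text{for }|t|\le t_0.$$
By (9) with $A=[-1,1]^c$, every feasible $\mu$ has $n\mu(|t|>t_0)\lesssim s$. Combining this with (10) gives
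$$\omega_n\lesssim s+\|\psi\|_\infty+\{n\mathsf E\psi(Z)^2+sV\}^{1/2},\qquad V=\sup_t\mathsf E\psi(t+Z)^2.\tag{16}$$
Fix one such density $k_1$, and write $k_h(x)=h^{-1}k_1(x/h)$ for $0<h\le1$.

For $\kappa<4$, take $k=k_h$. Then $\Psi(x)=h^{2-\kappa}(a*k_1')(x/h)$. The function $a*k_1'$ is continuous, vanishes for $x\le-1$, and equals $a'*k_1=O(x^{2-\kappa})$ for $x\ge2$. Hence
$$|\Psi(x)|\lesssim(|x|+h)^{2-\kappa}1\{x\ge-h\}.$$
Since $f$ is bounded and $\mathsf P(|Z|\ge1-h)\lesssim h^\kappa$, it follows that
$$\|\psi\|_\infty\lesssim h^{2-\kappa},\qquad\mathsf E\psi(Z)^2\lesssim h^{4-\kappa},\qquad V\lesssim\int_0^1(x+h)^{4-2\kappa}dx .$$

- If $2<\kappa\le3$, then $V\lesssim h^{2-\kappa}$. Take $h=n^{-1/\kappa}$ and use $(sV)^{1/2}\le s+V$ in (16). This gives $\omega_n\lesssim s+n^{1-2/\kappa}$.
- If $3<\kappa<4$, then $V\lesssim h^{5-2\kappa}$. Take $h=\max\{n^{-1/\kappa},(s/n)^{1/(\kappa-1)}\}$. Then $sV\lesssim nh^{4-\kappa}$ and $h^{2-\kappa}\le(nh^{4-\kappa})^{1/2}$. So $\omega_n\lesssim s+(nh^{4-\kappa})^{1/2}$, which is the claimed bound.

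For $\kappa=4$, take $N=\lceil\frac18\log_2n\rceil$, $h=2^{-N}$ and $k=N^{-1}\sum_{j=1}^Nk_{2^{-j}}$. Summing a geometric series gives $|\Psi(x)|=|k'(x)|\lesssim N^{-1}(|x|+h)^{-2}$. Thus
$$\|\psi\|_\infty\lesssim n^{1/4},\qquad V\lesssim n^{3/8},\qquad\mathsf E\psi(Z)^2\lesssim N^{-2}\int_0^2\frac{x^3\,dx}{(x+h)^4}\lesssim N^{-1}.$$
Now (16) gives $\omega_n\lesssim s+(n/\log n)^{1/2}$.

**Lower bound for $\kappa>2$.** Since $\omega_n\gtrsim s$, we may assume $s\le n/2$. Let $U$ be the uniform distribution on $[-3,3]$. For $0<t\le1/2$, set
$$\nu=\Big(1-\frac sn\Big)\delta_0+\frac snU,\qquad\mu=\Big(1-\frac sn\Big)\frac{\delta_t+\delta_{-t}}2+\frac snU .$$
If $\mu\approx\nu$, then $\omega_n\gtrsim nt^2$.

The density $g$ of $P*\nu$ satisfies $g\ge f/2+s/(6n)$ on $[-2,2]$. The density of $P*\mu$ is $g+(1-s/n)D$, where
$$D(y)=\tfrac12\{f(y+t)+f(y-t)\}-f(y).$$
Write $x=1-|y|$. On $\{x<2t\}$, the integral of $|D|$ is $O(t^\kappa)$. On $\{x\ge2t\}$, Taylor's theorem gives $|D|\lesssim t^2x^{\kappa-3}$, while $g\gtrsim x^{\kappa-1}$. By (5),
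$$d^2(P*\mu,P*\nu)\lesssim t^\kappa+t^4\int_{2t}^1x^{\kappa-5}dx .$$
So $\mu\approx\nu$ when $t$ is a small multiple of $n^{-1/\kappa}$, $(n\log n)^{-1/4}$ or $n^{-1/4}$, according as $\kappa<4$, $\kappa=4$ or $\kappa>4$. This gives every term in the theorem except the third term for $3<\kappa<4$.

For that term, put $h=(s/n)^{1/(\kappa-1)}$. We may assume $h\ge n^{-1/\kappa}$, since otherwise the term is at most $n^{1-2/\kappa}$. Let $t\le h/2$.

Now $f\in C^2(\mathbb R)$. On $\{-t\le x<h\}$ we therefore have $|D|\lesssim t^2h^{\kappa-3}$ and $g\gtrsim h^{\kappa-1}$, and $D$ vanishes for $x<-t$. Hence
$$d^2(P*\mu,P*\nu)\le\int\frac{D^2}g\lesssim t^4h^{\kappa-4}+t^4\int_h^1x^{\kappa-5}dx\lesssim t^4h^{\kappa-4}.$$
Choose $t^4=c\,h^{4-\kappa}/n$ with $c$ small. Then $t^4\le ch^4$, so $t\le h/2$, and $\mu\approx\nu$. Therefore
$$\omega_n\gtrsim nt^2\asymp n^{1/2}(s/n)^{(4-\kappa)/(2\kappa-2)}.\qquad∎$$
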